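# Reflected and Monotone Fast Iterative Shrinkage-Thresholding With the Exact Minimax Rate for Smooth Proximable Data Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zibetti, Helou and Pipa proved an $O(1/k^2)$ bound for the overrelaxed and monotone fast iterative shrinkage-thresholding algorithm (OMFISTA) with line search. We improve that bound for cost functions $\ell(Hf)+\rho(f)$, where $\ell$ is any convex data term with Lipschitz gradient, $\rho$ is any closed convex prior, and both have computable proximal operators. Our algorithm is monotone and applies $H$, $H^T$ and each proximal operator once per iteration. When the number of iterations is not fixed, its worst-case bound has one quarter of the leading constant of FISTA and one half of that of OptISTA, the optimal method based on gradients of the data term. When the number is fixed in advance, the asymptotic gain over OptISTA rises to $32/\pi^2$. In high dimension, this second bound is exactly optimal among deterministic methods that reach the prior through proximal steps and line searches. For least squares, we also give a variant that turns line search gains into further overrelaxation.**

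***Index Terms*— Image reconstruction, iterative shrinkage-thresholding, line search, overrelaxation, minimax complexity.**

## I. Introduction

Many reconstruction methods in tomography and compressed sensing estimate an image $f\in\mathbb R^P$ by minimizing

$$\Psi(f)=\ell(Hf)+\rho(f).\tag{1}$$

The $M\times P$ matrix $H$ models the acquisition, the data term $\ell$ is convex with $L$-Lipschitz gradient, and the prior $\rho$ is proper, closed and convex. The best known case is the $\ell_2$-$\ell_1$ problem

$$\Psi(f)=\tfrac12\|g-Hf\|^2+\lambda\|Df\|_1,\tag{2}$$

with data $g$ and sparsifying transform $D$. Huber, log-cosh and logistic data terms also fit (1). Throughout, $c\ge\|H\|^2$ is a known positive number, the starting image satisfies $\rho(f_0)<\infty$, and $R=\|f_0-f^*\|$ for a minimizer $f^*$.

FISTA [2] and its monotone version MFISTA [3] guarantee an error of at most $2cLR^2/(k+1)^2$. Yamagishi and Yamada [4] added overrelaxation, and Zibetti, Helou and Pipa [1] enlarged its range and combined it with an exact line search. Later monotone variants appear in [5], [6]. The gains in [1], [5] depend on inequalities that may or may not hold during a given run.

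Unconditional gains came from performance estimation [7]–[9]. That line of work led to OptISTA [10], which halves the constant of FISTA and matches a lower bound for methods that use gradients of the smooth term. Prox-ITEM [11] is an optimal method for the distance to the solution under strong convexity. Primal-dual methods [12], [13] use the proximal operator of $\ell$ and also reach the order $1/k^2$, as does accelerated Douglas–Rachford splitting for quadratic terms [14]. As far as we know, no published bound for (1) has a smaller leading constant than OptISTA.

Here we show that a proximal step on $\ell$, which is cheap when $\ell$ is separable, allows a smaller constant. The reflected and monotone FISTA with line search (RMFISTA-LS) satisfies, at every iteration,

$$\Psi(f_k)-\Psi(f^*)\le\frac{cLR^2}{2k(k+2)}.\tag{3}$$

If its parameters are chosen for a prescribed number $N$ of iterations, then

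$$\Psi(f_N)-\Psi(f^*)\le\frac{cLR^2}{2}\tan^2\frac{\pi}{4N+2}\sim\frac{\pi^2}{32}\,\frac{cLR^2}{N^2}.\tag{4}$$

Both bounds hold for every smooth convex $\ell$ (Theorem 1). In high dimension, no deterministic method using $N$ proximal steps on $\rho$ and exact line searches can improve (4), even on problem (2) (Theorem 3). In this model, therefore, a general smooth data term is exactly as hard as least squares.

Section II recalls the earlier bounds, and Section III describes the operations we need. The algorithms are given in Section IV and their guarantees are compared in Section V. The Appendices contain the theorems and proofs.

## II. Bounds for Fast Iterative Shrinkage-Thresholding Algorithms

Write $\psi=\ell\circ H$. Its gradient is Lipschitz with constant $cL$, and we use this standard constant for all methods. The convergence theorem for OMFISTA [1, Th. 1] reads

$$\Psi(f_k)-\Psi(f^*)\le\frac{4}{\big(2+\sum_{i=2}^k\alpha_i\big)^2}\,\frac{\eta_1}{\eta_k}\,E_1,\tag{5}$$

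where $\eta_k$ is nonincreasing and $E_1$ is determined by the first iteration and $f^*$. A value $\alpha_k>1$ is allowed only if

$$\Psi(f_k)\le(1-\alpha_k)\Psi(f_{k-1})+\alpha_k\Psi(z_k),$$

where $z_k$ is the proximal gradient point. With the neutral parameters of MFISTA, which are always allowed, (5) gives $2cLR^2/(k+1)^2$.

OptISTA must know $N$ and satisfies [10, Th. 1]

$$\Psi(f_N)-\Psi(f^*)\le\frac{cLR^2}{2(\tilde\theta_N^2-1)}\sim\frac{cLR^2}{N^2},\tag{6}$$

where $\theta_0=1$, $\theta_i=\frac12\big(1+\sqrt{1+4\theta_{i-1}^2}\big)$ and $\tilde\theta_N=\frac12\big(1+\sqrt{1+8\theta_{N-1}^2}\big)$. The lower bound in [10] matches (6) for methods using $N$ gradients of $\psi$ and $N$ proximal steps on $\rho$. Since (1) includes the case $H=I$, passing (6) for all smooth $\ell$ requires more than gradients of $\ell$.

## III. Proximal Steps on the Data Term and Line Search

The additional operation is

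$$\operatorname{prox}_{\sigma\ell}(q)=\arg\min_p\ \sigma\ell(p)+\tfrac12\|p-q\|^2 .$$

It acts in the data space and does not involve $H$. For separable $\ell$, it consists of $M$ one-dimensional convex problems. An arbitrary smooth convex $\psi$ is covered by taking $H=I$, but its proximal operator may then cost much more than its gradient.

From a proximal point $p$ we form $v=p-\nabla\ell(p)/L$. This is the auxiliary variable of the half-quadratic construction of Geman and Yang [18], and it plays the role of corrected data. For least squares, $v=g$ and the step can be omitted.

Monotonicity is enforced as in [1], [3]. Given a candidate $x_k$, we accept any $f_k$ with

$$\Psi(f_k)\le\min\{\Psi(f_{k-1}),\Psi(x_k)\}.\tag{7}$$

Exact minimization on the line through $f_{k-1}$ and $x_k$ is one such choice. For (2), it can be done with the median formula of [19], as in [1].

## IV. Reflected and Monotone FISTA With Line Search

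### A. The General Iteration

As in Auslender and Teboulle [16], we apply the proximal operator of $\rho$ with growing steps to an auxiliary sequence and average the results. Each of these steps is followed by a Peaceman–Rachford reflection [17]. The new element is the way these steps are interleaved with the steps on $\ell$.

All coefficients come from a sequence of unit vectors $d_0,d_1,\dots$ in an auxiliary Euclidean space. Define

$$b_k=\tfrac12(d_k+d_{k+1}),\qquad m_k=\sum_{j<k}b_j,\qquad \gamma_k=2\langle d_k,m_k\rangle,$$

$$a_k=\tfrac12(\gamma_k+\gamma_{k+1}),\qquad \sigma_k=\frac{a_k}{\|b_k\|^2}-1,\qquad \Gamma_k=\sum_{j=1}^k\gamma_j.\tag{8}$$

Thus $m_0=0$ and $\gamma_0=0$. The sequence is *admissible* if $\gamma_k\ge1$ for $k\ge1$. Geometrically, the $d_k$ are the edges of a polygon and the $b_k$ join the midpoints of consecutive edges. Image steps follow the former and data steps follow the latter. This half-step offset keeps the variables $v_k$ out of the final bound.

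**TABLE I. RMFISTA-LS**

Set $z_0=x_0=f_0$ and $U_0=\frac12Hf_0\,d_0^T$. For $k=0,1,\dots$:

1. $p_k=\operatorname{prox}_{\sigma_k\ell/L}\big(2U_kb_k/\|b_k\|^2\big)$ and $v_k=p_k-\nabla\ell(p_k)/L$.
2. $V_k=U_k-v_kb_k^T$.
3. $\tilde z_k=z_k-\frac1cH^T(Hz_k+2V_kd_{k+1})$.
4. $w_{k+1}=\operatorname{prox}_{\gamma_{k+1}\rho/(cL)}(\tilde z_k)$.
5. $z_{k+1}=2w_{k+1}-z_k$ and $U_{k+1}=V_k+Hw_{k+1}\,d_{k+1}^T$.
6. $x_{k+1}=(\Gamma_kx_k+\gamma_{k+1}w_{k+1})/\Gamma_{k+1}$.
7. Choose $f_{k+1}$ according to (7).

Only $Hw_{k+1}$ needs a new multiplication by $H$. The vectors $Hz_k$, $Hx_k$ and, for a line search, $Hf_k$ are updated by linearity.

### B. Two Parameter Choices

*Without a horizon.* Let $\nu_0=\frac34$ and $\nu_k=k+\frac12$ for $k\ge1$. Choose unit vectors with

$$\langle d_j,d_k\rangle=\nu_j/\nu_k\qquad(j\le k).\tag{9}$$

Then $\gamma_k=\sigma_k=k+\frac12$ for $k\ge1$, and (3) holds. In place of $U_k$, only the vector $\zeta_k=U_kd_k$ has to be stored. With $r_k=\nu_k/\nu_{k+1}$, the argument in step 1 is $2\zeta_k$, and

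$$V_kd_{k+1}=r_k\zeta_k-\tfrac12(1+r_k)v_k,\qquad \zeta_{k+1}=V_kd_{k+1}+Hw_{k+1}.$$

*With horizon $N$.* Take

$$d_k=(\cos2k\phi,\ \sin2k\phi),\qquad \phi=\frac{\pi}{4N+2},\qquad 0\le k\le N.\tag{10}$$

Then $\gamma_k=\cot\phi\,\sin2k\phi$, the matrix $U_k$ has two columns, and (4) holds.

### C. Overrelaxation Driven by the Line Search

In Table I, the line search improves the reported image but does not affect later proximal steps. For $\psi(f)=\frac12\|g-Hf\|^2$, its result can be fed back as in OMFISTA. Table II does so. As in [5], the extra relaxation is chosen after the step, from quantities already computed. Here $G=cI-H^TH$ and $\|f\|_G^2=\langle f,Gf\rangle$.

**TABLE II. Overrelaxed variant for least squares**

Set $z_0=f_0$ and $B_0=0$. For $k=1,2,\dots$:

1. Let $\gamma_k\ge1$ solve $\gamma_k(\gamma_k-1)=B_{k-1}$.
2. $w_k=\operatorname{prox}_{\gamma_k\rho/c}\Big(z_{k-1}-\frac{\gamma_k}{c}\nabla\psi\big(\frac{(\gamma_k-1)f_{k-1}+z_{k-1}}{\gamma_k}\big)\Big)$.
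3. Set $x_k=\frac{(\gamma_k-1)f_{k-1}+2w_k}{\gamma_k+1}$ and choose $f_k$ according to (7).
4. Choose $\alpha_k\ge1$ satisfying (11).
5. $z_k=z_{k-1}+2\alpha_k(w_k-z_{k-1})$ and $B_k=B_{k-1}+2\alpha_k\gamma_k$.

The condition in step 4 is the scalar quadratic inequality

$$(\alpha_k-1)\Big[B_{k-1}\big(\Psi(f_{k-1})-\Psi(x_k)\big)+2\alpha_k\|w_k-z_{k-1}\|_G^2\Big]\le(B_{k-1}+2\alpha_k\gamma_k)\big(\Psi(x_k)-\Psi(f_k)\big).\tag{11}$$

It always holds for $\alpha_k=1$. With $S_k=\sum_{i\le k}\sqrt{\alpha_i}\ge k$, Theorem 2 gives the following counterpart of (5):

$$\Psi(f_k)-\Psi(f^*)\le\frac{\|f_0-f^*\|_G^2}{2B_k}\le\frac{cR^2}{2S_k(S_k+1)}.\tag{12}$$

## V. Comparison of the Guarantees

Table III lists $cLR^2$ divided by each bound, so larger entries are better. These are values of the formulas, not experimental results.

**TABLE III. Reciprocal worst-case factors**

| Iterations $k$ | 1 | 2 | 5 | 10 | large $k$ |
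|---|---|---|---|---|---|
| (5), neutral parameters | 2 | 4.5 | 18 | 60.5 | $k^2/2$ |
| OptISTA (6), $N=k$ | 6 | 14.2 | 51.8 | 157.1 | $k^2$ |
| RMFISTA-LS (3), no horizon | 6 | 16 | 70 | 240 | $2k^2$ |
| RMFISTA-LS (4), $N=k$ | 6 | 18.9 | 96.7 | 356.1 | $32k^2/\pi^2$ |

For every $k\ge2$, a single run with (9) has a strictly better bound than OptISTA tuned to that $k$. Indeed, $\sqrt{1+a^2}\le a+1/(2a)$ gives $\theta_i\le\theta_{i-1}+\frac58$, and then $\tilde\theta_k\le2.01+0.89(k-1)<k+1$.

## VI. Conclusions

For any smooth convex data term with a computable proximal operator, RMFISTA-LS improves the unconditional bounds of OMFISTA and OptISTA with the same number of multiplications by $H$ and $H^T$ per iteration. With a prescribed horizon, it is exactly minimax optimal in the model of Appendix C.

We have not proved that the constant in (3) is optimal among methods without a horizon. The lower bound uses an analysis prior, and it does not cover methods that exploit the entries of $D$ or the special case $D=I$. The feedback rule (11) is proved only for least squares. Performance on measured data remains to be tested.

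## Appendix A. Convergence of RMFISTA-LS

Replace $H$ by $H/\sqrt c$, $\ell$ by $\ell(\sqrt c\,\cdot)/(cL)$, and $\rho$ by $\rho/(cL)$. This divides $\Psi$ by $cL$, divides $p_k,v_k,U_k,V_k$ by $\sqrt c$, and leaves the image iterates unchanged. We therefore take $c=L=1$ in the lemmas and proofs. Norms of $U_k$, $V_k$ and their hatted versions are Frobenius norms.

Put $t_k=m_k+\frac12d_k=m_{k+1}-\frac12d_{k+1}$. By (8),

$$2\langle d_k,t_k\rangle=\gamma_k+1,\qquad 2\langle d_{k+1},t_k\rangle=\gamma_{k+1}-1.$$

Since $\langle b_k,d_k\rangle=\|b_k\|^2$, it follows that

$$2\langle b_k,t_k\rangle=a_k,\qquad 2\langle b_k,m_k\rangle=a_k-\|b_k\|^2.\tag{13}$$

For an admissible sequence, (13) shows that $b_k\ne0$ and $\sigma_0=0$. For $k\ge1$ we have $a_k\ge1\ge\|b_k\|^2$, so $\sigma_k\ge0$. The algorithm is thus well defined.

Let $y_k=\nabla\ell(p_k)$ and $s_{k+1}=(\tilde z_k-w_{k+1})/\gamma_{k+1}$. Fix $u$ with $\rho(u)<\infty$, and put $y^u=\nabla\ell(Hu)$ and $v^u=Hu-y^u$. Hats denote deviations from these values:

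$$\hat w_k=w_k-u,\quad \hat z_k=z_k-u,\quad \hat y_k=y_k-y^u,\quad \hat v_k=v_k-v^u,\quad \hat s_k=s_k+H^Ty^u,$$

$$\hat U_k=U_k-Hu\,t_k^T+v^um_k^T,\qquad \hat V_k=V_k-Hu\,t_k^T+v^um_{k+1}^T.$$

The updates in Table I become

$$\hat U_0=\tfrac12H\hat z_0d_0^T,\qquad \hat V_k=\hat U_k-\hat v_kb_k^T,\qquad \hat U_{k+1}=\hat V_k+H\hat w_{k+1}d_{k+1}^T.\tag{14}$$

*Lemma 1: Let $\pi_j\ge0$ be finitely many weights with $\sum_j\pi_j\le1$. For every $q\in\mathbb R^M$,*

$$\ell(q)-\ell(Hu)-\langle y^u,q-Hu\rangle\le\sum_j\pi_j\langle\hat y_j,\hat v_j\rangle+\tfrac12\Big\|q-Hu-\sum_j\pi_j\hat v_j\Big\|^2 .$$

*Proof:* After translating the argument and subtracting an affine function, we may assume $Hu=0$, $\ell(0)=0$ and $y^u=0$. A convex function with 1-Lipschitz gradient satisfies [20, Th. 2.1.5]

$$\ell(q')\ge\ell(q)+\langle\nabla\ell(q),q'-q\rangle+\tfrac12\|\nabla\ell(q')-\nabla\ell(q)\|^2 .$$

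With $y=\nabla\ell(q)$, two applications give

$$\ell(p_j)\le\langle y_j,p_j\rangle-\tfrac12\|y_j\|^2,\qquad \ell(q)\le\ell(p_j)+\langle y,q-p_j\rangle-\tfrac12\|y-y_j\|^2 .$$

Adding them and using $v_j=p_j-y_j$, we obtain

$$\ell(q)\le\langle y_j,v_j\rangle+\langle y,q-v_j\rangle-\tfrac12\|y\|^2 .$$

This also holds with $p_j$ replaced by $0$, in which case $y_j=v_j=0$. Average with the weights $\pi_j$, giving the remaining weight to that last inequality. Then use $\langle y,r\rangle-\frac12\|y\|^2\le\frac12\|r\|^2$. □

*Lemma 2: With $G=I-H^TH$, for every $k\ge1$,*

$$\sum_{j=1}^k\gamma_j\langle\hat s_j,\hat w_j\rangle+\sum_{j=0}^{k-1}a_j\langle\hat y_j,\hat v_j\rangle=\tfrac14\|f_0-u\|^2-\tfrac14\|\hat z_k\|_G^2-\|\hat U_k\|^2.\tag{15}$$

*Proof:* The optimality condition in step 1 is $p_j+\sigma_jy_j=2U_jb_j/\|b_j\|^2$. Since $p_j=v_j+y_j$, it reads

$$a_jy_j+\|b_j\|^2v_j=2U_jb_j.$$

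By (13),

$$2(Hu\,t_j^T-v^um_j^T)b_j=a_jy^u+\|b_j\|^2v^u .$$

Subtraction gives $a_j\hat y_j=2\hat U_jb_j-\|b_j\|^2\hat v_j$. Hence, by (14),

$$a_j\langle\hat y_j,\hat v_j\rangle=\|\hat U_j\|^2-\|\hat V_j\|^2.\tag{16}$$

For the image step, we have

$$2(Hu\,t_j^T-v^um_{j+1}^T)d_{j+1}=(\gamma_{j+1}-1)Hu-\gamma_{j+1}v^u=\gamma_{j+1}y^u-Hu .$$

Thus $Hz_j+2V_jd_{j+1}=H\hat z_j+2\hat V_jd_{j+1}+\gamma_{j+1}y^u$, and step 3 yields

$$\gamma_{j+1}\hat s_{j+1}=G(\hat z_j-\hat w_{j+1})-H^T\big(H\hat w_{j+1}+2\hat V_jd_{j+1}\big).$$

Take the inner product with $\hat w_{j+1}$. Using $\hat z_{j+1}=2\hat w_{j+1}-\hat z_j$, (14) and $\|d_{j+1}\|=1$, we get

$$\gamma_{j+1}\langle\hat s_{j+1},\hat w_{j+1}\rangle=\tfrac14\big(\|\hat z_j\|_G^2-\|\hat z_{j+1}\|_G^2\big)+\|\hat V_j\|^2-\|\hat U_{j+1}\|^2.\tag{17}$$

Sum (16) and (17) over $0\le j<k$, and note that $\frac14\|\hat z_0\|_G^2+\|\hat U_0\|^2=\frac14\|f_0-u\|^2$. □

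***Theorem 1:*** *Let $\ell$ be convex with $L$-Lipschitz gradient, let $\rho$ be proper, closed and convex, and let $c\ge\|H\|^2$. Run Table I with an admissible sequence $d_0,\dots,d_k$, where $k\ge1$. Suppose that some vector $e$ satisfies*

$$\langle e,d_j\rangle=\gamma_j\quad(0\le j\le k),\qquad \|e\|^2\le2\Gamma_k.\tag{18}$$

*Then $\Psi(f_0)\ge\dots\ge\Psi(f_k)$ and, for every $u$ with $\rho(u)<\infty$,*

$$\Psi(f_k)-\Psi(u)\le\frac{cL\|f_0-u\|^2}{4\Gamma_k}.\tag{19}$$

*Choice (9) meets these hypotheses for every $k\ge1$, with $\Gamma_k=k(k+2)/2$. Choice (10) meets them for $k=N$, with $\Gamma_N=\frac12\cot^2\phi$. In particular, (3) and (4) hold.*

*Proof:* Monotonicity is (7). Since $s_j\in\partial\rho(w_j)$, convexity gives

$$\Gamma_k\big[\rho(x_k)-\rho(u)+\langle y^u,H(x_k-u)\rangle\big]\le\sum_{j=1}^k\gamma_j\langle\hat s_j,\hat w_j\rangle.\tag{20}$$

By (18), $\langle e,d_0\rangle=0$ and $\langle e,b_j\rangle=a_j$ for $j<k$. So (14) implies

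$$\hat U_ke=\Gamma_kH(x_k-u)-\sum_{j<k}a_j\hat v_j .$$

Because $\sum_{j<k}a_j=\Gamma_k-\gamma_k/2\le\Gamma_k$, Lemma 1 applies with $q=Hx_k$ and $\pi_j=a_j/\Gamma_k$. Multiply it by $\Gamma_k$, add (20), and use Lemma 2:

$$\Gamma_k\big[\Psi(x_k)-\Psi(u)\big]\le\tfrac14\|f_0-u\|^2-\tfrac14\|\hat z_k\|_G^2-\|\hat U_k\|^2+\frac{\|\hat U_ke\|^2}{2\Gamma_k}.$$

Now $G\succeq0$ and $\|\hat U_ke\|^2\le2\Gamma_k\|\hat U_k\|^2$. Together with (7), this proves (19).

*Choice (9).* Such vectors exist: with orthonormal $o_j$ and $\nu_{-1}=0$, take

$$d_k=\nu_k^{-1}\sum_{j\le k}(\nu_j^2-\nu_{j-1}^2)^{1/2}o_j.$$

For $k\ge1$,

$$\gamma_k=1+\frac{\nu_0+2\sum_{0<j<k}\nu_j}{\nu_k}=1+\frac{k^2-1/4}{k+1/2}=k+\tfrac12,$$

so $\Gamma_k=k(k+2)/2$. Let $e=\nu_kd_k-d_0+\frac12d_1$. Then $\langle e,d_0\rangle=\frac34-1+\frac14=0$, and $\langle e,d_j\rangle=\nu_j$ for $1\le j\le k$. Consequently,

$$\|e\|^2=\nu_k^2+\tfrac34=k^2+k+1\le2\Gamma_k.$$

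*Choice (10).* For $1\le k\le N$,

$$\gamma_k=1+\cos2k\phi+2\sum_{0<j<k}\cos2j\phi=\cot\phi\,\sin2k\phi\ge2\cos^2\phi\ge\tfrac32 .$$

Since $(2N+1)\phi=\pi/2$,

$$\Gamma_N=\cot\phi\,\frac{\cos\phi-\cos((2N+1)\phi)}{2\sin\phi}=\tfrac12\cot^2\phi .$$

The vector $e=(0,\cot\phi)$ satisfies (18). □

*Remark (inexact steps):* Lemma 2 does not use the exactness of step 4. Suppose that $cL(\tilde z_{j-1}-w_j)/\gamma_j$ is only an $\varepsilon_j$-subgradient of $\rho$ at $w_j$. Then only (20) changes, and (19) gains the weighted mean $\sum_{j\le k}\gamma_j\varepsilon_j/\Gamma_k$. This covers a truncated run of the dual method FGP [3] for $\rho=\lambda\|D\cdot\|_1$. If $\xi$ is its last dual iterate, then $\varepsilon_j=\lambda(\|Dw_j\|_1-\langle\xi,Dw_j\rangle)$.

## Appendix B. Convergence of the Overrelaxed Variant

***Theorem 2:*** *Let $\psi(f)=\frac12\|g-Hf\|^2$ and $c\ge\|H\|^2$. Let $\rho$ be proper, closed and convex, and let $f^*$ minimize $\Psi=\psi+\rho$. Then the iterates of Table II are monotone and satisfy (12) for every $k\ge1$.*

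*Proof:* Monotonicity is again (7). Write $f,z,B$ for the quantities with index $k-1$, and $w,x,\gamma,\alpha$ for those with index $k$. Hats denote differences from $f^*$. Put

$$\Delta=\Psi-\Psi(f^*),\qquad \bar\rho(f)=\Delta(f)-\tfrac12\|H\hat f\|^2.$$

The function $\bar\rho$ differs from $\rho$ by an affine function and vanishes at $f^*$. By step 2,

$$G(\hat z-\hat w)-H^TH\big(\hat w+(\gamma-1)\hat f\big)\in\gamma\,\partial\bar\rho(w).$$

Use the subgradient inequality at $f^*$ and the identity $2\hat w+(\gamma-1)\hat f=(\gamma+1)\hat x$:

$$\gamma\bar\rho(w)\le\langle G(\hat z-\hat w),\hat w\rangle-\tfrac{(\gamma+1)^2}{4}\|H\hat x\|^2+\tfrac{(\gamma-1)^2}{4}\|H\hat f\|^2 .$$

Convexity gives $\gamma(\gamma+1)\bar\rho(x)\le\gamma(\gamma-1)\bar\rho(f)+2\gamma\bar\rho(w)$. Since $(\gamma+1)^2\ge\gamma(\gamma+1)=B+2\gamma$ and $(\gamma-1)^2\le B$, we obtain

$$(B+2\gamma)\Delta(x)-B\Delta(f)\le2\langle G(\hat z-\hat w),\hat w\rangle.\tag{21}$$

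Step 5 gives

$$\tfrac12\|\hat z_k\|_G^2=\tfrac12\|\hat z\|_G^2-2\alpha\langle G(\hat z-\hat w),\hat w\rangle+2\alpha(\alpha-1)\|w-z\|_G^2 .$$

Let $\mathcal E_k=B_k\Delta(f_k)+\frac12\|\hat z_k\|_G^2$. Using (21) and $\alpha(B+2\gamma)=B_k+(\alpha-1)B$, we find

$$\mathcal E_k-\mathcal E_{k-1}\le(\alpha-1)\Big[B\big(\Psi(f)-\Psi(x)\big)+2\alpha\|w-z\|_G^2\Big]-B_k\big(\Psi(x)-\Psi(f_k)\big).$$

The right side is nonpositive by (11), which proves the first inequality in (12). For the second, note that

$$B_k-(\gamma+\sqrt\alpha)(\gamma+\sqrt\alpha-1)=(2\gamma-1)(\alpha-\sqrt\alpha)\ge0 .$$

Hence $\gamma_{k+1}\ge\gamma_k+\sqrt{\alpha_k}$. It follows that $\gamma_{k+1}\ge1+S_k$ and $B_k\ge S_k(S_k+1)$. □

## Appendix C. Optimality of the Bound

An *$(N,T)$-method* is a deterministic procedure that knows $H$, $\ell$, $f_0$ and $R$, and submits at most $T$ vectors, the last of which is its output. It may evaluate $\rho$ everywhere on the span of the vectors submitted so far. For at most $N$ of them, it may also request $\operatorname{prox}_{\gamma\rho}$ with a step $\gamma>0$ of its choice.

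The model allows exact line and subspace searches, and unlimited use of $H$ and $\ell$. For suitable $T$, it includes $N$ iterations of OMFISTA with line search, of OptISTA, and of Tables I and II.

We use the resisting oracle technique of [21] with a chain of hidden directions, as in the exact lower bounds of [10], [22]. For unconstrained quadratics, the corresponding exact complexity is classical [15]. The notation below is local to this appendix.

Let $\phi=\pi/(4N+2)$ and $\kappa_i=1/\sin((2i+1)\phi)$ for $0\le i\le N$. For $1\le i\le N$, put

$$r_i=\sqrt{2\kappa_{i-1}\kappa_i\sin\phi},\qquad \xi_i=\kappa_{i-1}/r_i,\qquad \eta_i=\kappa_i/r_i,\qquad \chi_i=\cos2i\phi .$$

Both $\kappa_i$ and $\chi_i$ are positive and decreasing. The addition formulas give

$$\xi_i-\eta_i=r_i\chi_i,\qquad \xi_i+\eta_i=r_i\cot\phi\,\sin2i\phi,$$

$$r_i^2\cos\phi=\cot((2i-1)\phi)-\cot((2i+1)\phi).$$

With $J=\sum_i(\xi_i-\eta_i)^2$ and $R_0^2=\sum_i(\xi_i+\eta_i)^2$, we conclude that

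$$\sum_ir_i^2=\kappa_0,\qquad \kappa_0-J=R_0^2\tan^2\phi.\tag{22}$$

Split $\mathbb R^P$ into its first coordinate and two coordinate blocks, each of dimension at least $N+T+1$. Let $H$ select the first coordinate and the first block. For $Z>\sqrt{\kappa_0}$, set $f_0=(Z,0,0)$ and $g=Hf_0$.

Take orthonormal vectors $h_1,\dots,h_N$ in the first block and $n_1,\dots,n_{N+1}$ in the second. Define linear forms $\tau_j=\tau_j(f)$ as follows. The first coordinate of $f$ is $Z\tau_0$, and

$$\langle f,h_i\rangle=\xi_i\tau_{2i-1}-\eta_i\tau_{2i},\qquad \langle f,n_i\rangle=\sqrt{\xi_i\eta_i}\,(\tau_{2i-1}+\tau_{2i})\qquad(1\le i\le N).$$

Finally, $\tau_{2N+1}=Z\langle f,n_{N+1}\rangle$ and $\tau_{2N+2}=0$. If $f_\perp$ is the part of $f$ orthogonal to all these directions, then

$$\|f\|^2=Z^2\tau_0^2+\sum_{i=1}^N(\xi_i+\eta_i)\big(\xi_i\tau_{2i-1}^2+\eta_i\tau_{2i}^2\big)+Z^{-2}\tau_{2N+1}^2+\|f_\perp\|^2.\tag{23}$$

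Let $\delta_j=\tau_j-\tau_{j+1}$, with weights $\omega_j=2$ for even $j$ and $\omega_j=1$ for odd $j$. The prior is the weighted total variation

$$\rho(f)=\kappa_0\sum_{j=0}^{2N+1}\omega_j|\delta_j|=\kappa_0\tau_0+\kappa_0\sum_{j=0}^{2N+1}\big(\omega_j|\delta_j|-\delta_j\big).\tag{24}$$

It has the form $\|Df\|_1$, and (2) with $\lambda=1$ becomes

$$\Psi(f)=\tfrac{Z^2}{2}(\tau_0-1)^2+\tfrac12\sum_{i=1}^N\langle f,h_i\rangle^2+\tfrac12\|Hf_\perp\|^2+\rho(f).$$

*Lemma 3: This problem has the following properties.*

*(a) If $\langle f,n_{N+1}\rangle=0$, then $\Psi(f)\ge\frac32\kappa_0-2\kappa_0^2/Z^2$.*

*(b) Let $\vartheta=(Z^2-\kappa_0)/(Z^2+J)$. The point $f^*$ with $f^*_\perp=0$ and $\tau_0=\dots=\tau_{2N+1}=\vartheta$ is a minimizer, and $\Psi(f^*)\le\kappa_0+J/2$.*

*(c) Let $0\le i<N$, and let $q$ be orthogonal to all $h_l,n_l$ with $l>i$. Then $\operatorname{prox}_{\gamma\rho}(q)$ is determined by $q$, $\gamma$ and the vectors $h_l,n_l$ with $l\le i+1$.*

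*Proof:* (a) We have $\frac12\langle f,h_i\rangle^2\ge r_i\langle f,h_i\rangle-\frac12r_i^2$. Since $\tau_{2N+1}=0$,

$$\sum_{i=1}^Nr_i\langle f,h_i\rangle=\sum_{i=1}^N(\kappa_{i-1}\tau_{2i-1}-\kappa_i\tau_{2i})=\kappa_0\tau_0-\sum_{i=0}^N\kappa_i\delta_{2i}.$$

By (24), $\rho(f)\ge\kappa_0\tau_0+\kappa_0\sum_{i=0}^N|\delta_{2i}|$. With (22), this gives

$$\Psi(f)\ge\tfrac{Z^2}2(\tau_0-1)^2+2\kappa_0\tau_0-\tfrac12\kappa_0.$$

Minimizing over $\tau_0$ proves (a).

(b) Note that $0<\vartheta<1$. Bounding each square by its tangent at $f^*$ gives

$$\tfrac12\sum_i\langle f,h_i\rangle^2\ge\vartheta\sum_i\chi_i(\kappa_{i-1}\tau_{2i-1}-\kappa_i\tau_{2i})-\tfrac12\vartheta^2J=\vartheta J\tau_0-\vartheta\sum_{j=0}^{2N}Q_j\delta_j-\tfrac12\vartheta^2J,$$

where

$$Q_{2i}=\sum_{l>i}\chi_l(\kappa_{l-1}-\kappa_l),\qquad Q_{2i-1}=Q_{2i}-\chi_i\kappa_i.$$

Since $\kappa_i$ and $\chi_i$ decrease, $Q_j\in[0,\kappa_0]$ for even $j$ and $Q_j\in[-\kappa_0,0]$ for odd $j$. Therefore $|\kappa_0+\vartheta Q_j|\le\omega_j\kappa_0$. Adding (24), we obtain

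$$\Psi(f)\ge\tfrac{Z^2}2(\tau_0-1)^2+(\kappa_0+\vartheta J)\tau_0-\tfrac12\vartheta^2J .$$

The right side is smallest at $\tau_0=\vartheta$, and equality holds at $f^*$. So $f^*$ is a minimizer. Moreover, $\Psi(f^*)\le\Psi(f^*/\vartheta)=\kappa_0+J/2$.

(c) Given any $f$, set its coordinates $\tau_j$ with $j\ge2i+2$ to zero. This does not increase $\rho$, because $\omega_{2i+1}=1$ and

$$|\tau_{2i+1}|\le\sum_{j\ge2i+1}\omega_j|\delta_j|.$$

By (23), it strictly reduces the distance to $q$ unless those coordinates were already zero. The proximal point thus has these coordinates equal to zero, and it also has $f_\perp=q_\perp$.

Hence it lies in $q+W$, where $W$ is spanned by the first coordinate axis and the $h_l,n_l$ with $l\le i+1$. On $q+W$ we have $\tau_j=0$ for $j>2i+2$. The proximal objective restricted to this set therefore depends only on the stated data. □

***Theorem 3:*** *Let $N,T\ge1$, $P\ge2(N+T)+3$ and $\varepsilon>0$. There are $H$ with $\|H\|=1$, $g$, $f_0$ and $R>0$ with the following property. For every $(N,T)$-method, there is a matrix $D$ such that problem (2) with $\lambda=1$ has a minimizer $f^*$ with $\|f_0-f^*\|=R$, and the output $f$ of the method satisfies*

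$$\Psi(f)-\Psi(f^*)\ge(1-\varepsilon)\frac{R^2}{2}\tan^2\frac{\pi}{4N+2}.$$

*By scaling, the coefficient in (4) is therefore the exact minimax value for these methods, both over the class (1) and over its subclass (2).*

*Proof:* Use the construction above. By (23) and Lemma 3(b),

$$R^2=Z^2(1-\vartheta)^2+\vartheta^2(R_0^2+Z^{-2}).$$

This does not depend on the hidden vectors $h_l,n_l$, and it tends to $R_0^2$ as $Z\to\infty$.

We choose the hidden vectors while the method runs. At its $i$th proximal request, choose unit vectors $h_i,n_i$ in their blocks. Take them orthogonal to the earlier hidden vectors and to every vector submitted so far, including the current one. After the output is submitted, choose all remaining hidden vectors in the same way. The block dimensions make this possible.

Every submitted vector is then orthogonal to all hidden vectors chosen after it. So the values of $\rho$ on the span of the submitted vectors depend only on the hidden vectors already chosen. By Lemma 3(c), the same holds for each proximal answer. All answers can thus be given during the run, and they agree with the final $\rho$.

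There are at most $N$ proximal requests, so $n_{N+1}$ is chosen after the output and is orthogonal to it. Lemma 3(a), (b) and (22) give

$$\Psi(f)-\Psi(f^*)\ge\tfrac12(\kappa_0-J)-\frac{2\kappa_0^2}{Z^2}=\tfrac12R_0^2\tan^2\phi-\frac{2\kappa_0^2}{Z^2}.$$

The claim follows for $Z$ large enough in terms of $N$ and $\varepsilon$. □
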